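# A short proof of the characterization of maximal exponential models by Orlicz spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santacroce, Siri and Trivellato gave six equivalent ways of saying that a strictly positive density belongs to the maximal exponential model of another. We prove their theorem in full from the definitions, using one pointwise inequality and one identity for the logarithm. The proof needs neither the equivalence of Orlicz norms, nor the transitivity of the exponential connection, nor the convexity of the cumulant generating functional. The first two are recovered as corollaries.

## 1. Introduction

Information Geometry treats families of probability densities as manifolds; see Amari and Nagaoka [1]. In the nonparametric theory of Pistone and Sempi [8], the coordinates around a positive density $p$ lie in an exponential Orlicz space $L^{\Phi_1}(p)$, and they parametrize the *maximal exponential model* $\mathcal E(p)$. Pistone and Rogantin [7] and Cena and Pistone [3] related these objects to exponential arcs.

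Santacroce, Siri and Trivellato [10, Theorem 4.7] then obtained six equivalent conditions for $q\in\mathcal E(p)$, one of which is the equality $L^{\Phi_1}(p)=L^{\Phi_1}(q)$. Their result is often called the portmanteau theorem. Its proof takes four results from [3]:

- Orlicz spaces which coincide have equivalent norms.
- Connection by open exponential arcs is transitive.
- Connected densities have the same Orlicz space.
- Connection is characterized by the exponential integrability of $\log(q/p)$.

It also uses the properties of the cumulant generating functional from [8], and two preliminary results on the norms of truncated logarithms. The later account of Pistone [6, Section 2.4] still refers to [10] and its predecessors for the proof. Further developments of the theory are in [11, 12, 13].

In this paper we give a proof which assumes none of these results. It rests on three observations. First, in the identity

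$$\log\frac qp=\log\Bigl(1+\frac qp\Bigr)-\log\Bigl(1+\frac pq\Bigr),$$

the first term on the right always lies in $L^{\Phi_1}(p)$ and the second in $L^{\Phi_1}(q)$. So if the two spaces coincide as sets, they contain $\log(q/p)$. Second, a single estimate gives both the inclusion between the Orlicz spaces and the interior point required by the definition of $\mathcal E(p)$. Third, these two facts identify $\mathcal E(p)$ as the set of densities with the same Orlicz space as $p$, so no transitivity remains to be proved.

The ingredients have precedents. The identity is a smooth form of the splitting of $\log(q/p)$ in [10, Lemma 4.5 and Proposition 4.6]. There the pieces are estimated through a comparison of norms, a step which we show to be unnecessary. The estimate is a crude form of Young's inequality. That inequality, Hölder's inequality or convexity is used to compare the Orlicz spaces of connected densities by Ay, Jost, Lê and Schwachhöfer [2] and by Pistone [4, Proposition 9], [5, Section 4]. Our contribution is the reduction of the whole theorem to these two elementary facts.

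Sections 2 and 3 fix the definitions. Section 4.1 contains the theorem and its proof, and Section 4.2 derives the corollaries.

## 2. Preliminaries on Orlicz spaces

Fix a probability space $(\mathcal X,\mathcal F,\mu)$, and identify random variables which agree $\mu$-a.s. Let $\mathcal P$ be the set of $\mu$-a.s. positive probability densities. For $p\in\mathcal P$, write $\mathbb E_p$ for the expectation under $p\,\mathrm d\mu$. Put $\Phi_1(x)=\cosh x-1$.

**Definition 2.1.** The Orlicz space $L^{\Phi_1}(p)$ consists of the random variables $v$ with $\mathbb E_p(\Phi_1(\alpha v))<\infty$ for some $\alpha>0$. It is a vector space, normed by

$$\|v\|_{\Phi_1,p}=\inf\{k>0:\ \mathbb E_p(\Phi_1(v/k))\le 1\}.$$

A general reference is Rao and Ren [9]. We shall not need completeness. Since $\cosh x\le e^{|x|}\le e^x+e^{-x}=2\cosh x$, the definition gives

$$
\begin{aligned}
v\in L^{\Phi_1}(p)&\iff \mathbb E_p(e^{\alpha|v|})<\infty\ \text{ for some }\alpha>0\\
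&\iff \mathbb E_p(e^{\theta v})<\infty\ \text{ for all }\theta\text{ near }0,
\end{aligned}\tag{1}
$$

and

$$\|v\|_{\Phi_1,p}<1\ \Longrightarrow\ \mathbb E_p(\cosh v)\le2\ \Longrightarrow\ \mathbb E_p(e^{|v|})\le 4.\tag{2}$$

By (1), $L^{\Phi_1}(p)$ contains the constants and is contained in $L^1(p)$. We write $L_0^{\Phi_1}(p)$ for the subspace on which $\mathbb E_p$ vanishes.

## 3. Exponential arcs and models

**Definition 3.1.** Densities $p,q\in\mathcal P$ are *connected by an open exponential arc* when $p^{1-\theta}q^\theta$ is $\mu$-integrable, and hence proportional to an element of $\mathcal P$, for all $\theta$ in some open interval containing $[0,1]$.

**Definition 3.2.** The *cumulant generating functional* is $K_p(u)=\log\mathbb E_p(e^u)$, for $u\in L_0^{\Phi_1}(p)$. Let $\operatorname{dom}K_p$ be the set where it is finite, and let $\mathcal S_p$ be the interior of this set in the normed space $L_0^{\Phi_1}(p)$. The *maximal exponential model* at $p$ is

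$$\mathcal E(p)=\{e^{u-K_p(u)}p:\ u\in\mathcal S_p\}\subseteq\mathcal P.$$

## 4. Main results on exponential models

### 4.1. Characterizations

The theorem needs one preliminary estimate.

**Lemma 4.1.** *Let $p,q\in\mathcal P$ and $\varepsilon>0$, and assume that $A=\mathbb E_p((q/p)^{1+\varepsilon})<\infty$. Put $\delta=\varepsilon/(1+\varepsilon)$. Then*

$$\mathbb E_q(e^{|v|})\le A+4\qquad\text{for all }v\in L^{\Phi_1}(p)\text{ with }\|v\|_{\Phi_1,p}<\delta.\tag{3}$$

*In particular, $L^{\Phi_1}(p)\subseteq L^{\Phi_1}(q)$.*

**Proof.** At each point, either $e^{|v|}\le(q/p)^\varepsilon$ or $q/p<e^{|v|/\varepsilon}$. In both cases

$$\frac qp\,e^{|v|}\le\Bigl(\frac qp\Bigr)^{1+\varepsilon}+e^{|v|/\delta}.$$

Taking $\mathbb E_p$ and applying (2) to $v/\delta$ gives (3). Every element of $L^{\Phi_1}(p)$ has a positive multiple of norm less than $\delta$, so the inclusion follows from (1). $\square$

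**Theorem 4.2** (Santacroce, Siri and Trivellato [10]). *For $p,q\in\mathcal P$, these six conditions are equivalent:*

- (i) $q\in\mathcal E(p)$;
- (ii) *$p$ and $q$ are connected by an open exponential arc;*
- (iii) $\mathcal E(p)=\mathcal E(q)$;
- (iv) $L^{\Phi_1}(p)=L^{\Phi_1}(q)$;
- (v) $\log(q/p)\in L^{\Phi_1}(p)\cap L^{\Phi_1}(q)$;
- (vi) *$q/p\in L^{1+\varepsilon}(p)$ and $p/q\in L^{1+\varepsilon}(q)$ for some $\varepsilon>0$.*

**Proof.** Put $\ell=\log(q/p)$ and

$$Z(\theta)=\int_{\mathcal X}p^{1-\theta}q^\theta\,\mathrm d\mu=\mathbb E_p(e^{\theta\ell})=\mathbb E_q(e^{(\theta-1)\ell}).$$

The set $J=\{\theta\in\mathbb R:Z(\theta)<\infty\}$ contains $0$ and $1$. It is an interval, because $e^{\theta\ell}\le e^{a\ell}+e^{b\ell}$ for $a\le\theta\le b$.

**(ii) ⇔ (v) ⇔ (vi).** Each condition says that $0$ and $1$ are interior points of $J$. For (ii) this is Definition 3.1, and for (v) it is (1). For (vi), note that $\mathbb E_p((q/p)^{1+\varepsilon})=Z(1+\varepsilon)$ and $\mathbb E_q((p/q)^{1+\varepsilon})=Z(-\varepsilon)$.

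**(vi) ⇒ (iv).** Apply Lemma 4.1 to $(p,q)$ and to $(q,p)$.

**(iv) ⇒ (v).** The functions $f=\log(1+q/p)$ and $g=\log(1+p/q)$ are positive and satisfy

$$\mathbb E_p(e^f)=\mathbb E_q(e^g)=2,\qquad \ell=f-g.\tag{4}$$

By (1), $f\in L^{\Phi_1}(p)$ and $g\in L^{\Phi_1}(q)$. Under (iv) these are the same vector space, which therefore contains $\ell$.

**(i) ⇒ (ii).** Here $\ell=u-K_p(u)$ with $u\in\mathcal S_p$, so $\theta\in J$ exactly when $\theta u\in\operatorname{dom}K_p$. This holds for $\theta$ near $0$ by (1), and for $\theta$ near $1$ because $u$ is an interior point.

**(v) and (vi) ⇒ (i).** By (v), $u=\ell-\mathbb E_p(\ell)$ lies in $L_0^{\Phi_1}(p)$. We have $K_p(u)=-\mathbb E_p(\ell)$, so $q=e^{u-K_p(u)}p$. By (vi) and Lemma 4.1,

$$\mathbb E_p(e^{u+v})=e^{K_p(u)}\,\mathbb E_q(e^v)<\infty$$

for every $v\in L_0^{\Phi_1}(p)$ with $\|v\|_{\Phi_1,p}<\delta$. Hence $u\in\mathcal S_p$.

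**(iii) ⇔ (iv).** The preceding steps prove (i) ⇔ (iv) for every pair of densities. That is, for every $p\in\mathcal P$,

$$\mathcal E(p)=\{r\in\mathcal P:\ L^{\Phi_1}(r)=L^{\Phi_1}(p)\}.$$

Thus (iv) implies (iii). Conversely, the formula gives $q\in\mathcal E(q)$, so (iii) implies $q\in\mathcal E(p)$, and hence (iv). $\square$

**Remark 4.3.** The table shows what replaces each input of the original proof.

| Step | Input used in [10] | Used here |
|---|---|---|
| From (iv) to the other conditions | Equivalence of norms [3], then [10, Lemma 4.5 and Proposition 4.6] | Identity (4) |
| From an arc to (iv) | [3, Theorem 19] | Estimate (3) |
| From an arc to (i) | Convexity of $\operatorname{dom}K_p$ with $0$ in its interior [8], and the segment property of convex sets | Estimate (3) again |
| Condition (v) | [3, Theorem 21] | Definition of $J$ |
| Condition (iii) | Transitivity of the exponential connection [3] | No further input |

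### 4.2. Transitivity and equivalence of norms

Two facts which were inputs in [10] now follow from the proof.

**Corollary 4.4** (Cena and Pistone [3]). *Connection by an open exponential arc is an equivalence relation on $\mathcal P$.*

**Proof.** By Theorem 4.2, it is the relation $L^{\Phi_1}(p)=L^{\Phi_1}(q)$. $\square$

**Corollary 4.5.** *Let $p,q\in\mathcal P$. Then $L^{\Phi_1}(p)\subseteq L^{\Phi_1}(q)$ if and only if $A=\mathbb E_p((q/p)^{1+\varepsilon})<\infty$ for some $\varepsilon>0$. For any such $\varepsilon$,*

$$\|v\|_{\Phi_1,q}\le\Bigl(1+\frac1\varepsilon\Bigr)(A+3)\,\|v\|_{\Phi_1,p},\qquad v\in L^{\Phi_1}(p).\tag{5}$$

*In particular, the two norms are equivalent under the conditions of Theorem 4.2.*

**Proof.** If the inclusion holds, the function $f$ in (4) lies in $L^{\Phi_1}(q)$. So, for some $\varepsilon>0$,

$$\mathbb E_p((q/p)^{1+\varepsilon})=\mathbb E_q((q/p)^\varepsilon)\le\mathbb E_q(e^{\varepsilon f})<\infty.$$

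The converse is Lemma 4.1.

If $\|v\|_{\Phi_1,p}<\varepsilon/(1+\varepsilon)$, then (3) gives $\mathbb E_q(\Phi_1(v))\le A+3$. Since $\Phi_1$ is convex and vanishes at $0$, it follows that $\mathbb E_q(\Phi_1(v/(A+3)))\le1$. Thus $\|v\|_{\Phi_1,q}\le A+3$, and (5) follows by homogeneity. For the last assertion, exchange $p$ and $q$. $\square$

**Remark 4.6.** Explicit constants for the comparison of these norms were obtained by Siri and Trivellato [12] and by Trivellato [13]. We have not compared our argument with the full texts of [11, 12, 13], and we claim neither novelty nor optimality for Corollary 4.5. It shows that the present proof also covers the formulation in [5, 6], where equivalence of the norms is included in condition (iv).
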